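# Uniform Consistency of the $k$-Nearest Neighbor Regressor under Complex Survey Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants and for every $k$, the worst-case uniform error of the survey-weighted $k$-nearest neighbor regressor. Under the usual conditions on first- and second-order inclusion probabilities, this error vanishes if and only if $k/\sqrt n\to\infty$ and $k/n\to0$. With $d\ge2$ covariates and a Lipschitz regression function, the best choice of $k$ gives the rate $n^{-1/(3d+1)}$, whereas the minimax rate is $n^{-1/(2d+2)}$. The regressor is therefore not rate-optimal, although it is for independent data. Evaluating it on a coarse grid restores optimality. The lower bounds use designs whose inclusion probabilities up to order three are exactly those of simple random sampling. We also obtain the sharp rates under a moment condition of any even order on the design.

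## 1 Introduction

A $k$-nearest neighbor ($k$-NN) regressor fitted to survey data is rarely used at a single point. It is used to draw a map, to impute many values, or to locate the subgroup with the largest mean. Such uses call for control of its largest error over the covariate space.

For independent and identically distributed (i.i.d.) data with bounded responses, this control costs little. The regressor is uniformly consistent when $k/\log n\to\infty$ and $k/n\to0$ (Devroye, 1978). For Lipschitz regression functions, it attains the optimal uniform rate $(\log n/n)^{1/(d+2)}$ (Stone, 1982; Jiang, 2019). Heavy-tailed responses are treated by Mukerjee (1993), and upper bounds under spatial dependence are given by Bouka (2026).

For survey data, Hasler (2026) establishes $L^2$-consistency of the weighted regressor, with mean squared error bounds of the same order as for i.i.d. data. That paper does not consider the uniform error. Uniform limit theorems for Horvitz–Thompson processes are given by Han and Wellner (2021), and corrected by Popov (2026) and Han (2026). The corrected theorems assume sub-Gaussianity of the sample membership indicators, or weak dependence of each indicator on half of the others. Both assumptions concern the joint law of many indicators. The counterexamples of Popov and Han have pairwise correlations much larger than $1/n$, so the usual condition on second-order inclusion probabilities excludes them.

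We ask what that usual condition guarantees. How many neighbors are needed for the whole fitted surface to be accurate, and is $k$-NN then still an optimal method? The answer is summarized below, where srswor stands for simple random sampling without replacement.

| | srswor | Worst design under second-order conditions |
|---|---|---|
| Uniform consistency | $\log n\ll k\ll n$ | $\sqrt n\ll k\ll n$ |
| Minimax uniform rate | $(\log n/n)^{1/(d+2)}$ | $n^{-1/(2d+2)}$ |
| Best rate of $k$-NN | $(\log n/n)^{1/(d+2)}$ | $n^{-1/(3d+1)}$, times $\sqrt{\log n}$ if $d=1$ |

The gap between the last two rows comes from the boundaries of the neighborhoods. A design can distort the sample in thin shells around one randomly placed sphere without changing any inclusion probability of low order.

The closest antecedent of this construction is the pairwise independent random walk of Narayanan (2018), which attains the Rademacher–Menshov logarithm. It shifts a bias profile at random and then cancels the resulting correlations by mixing. We follow the same plan, with a spherical profile at many scales and a different cancellation step.

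Section 2 sets the notation, Section 3 defines the estimators, and Section 4 gives the conditions. Section 5 contains the main results and their proofs, with technical steps deferred to the Appendix. Section 6 discusses their scope.

## 2 Context and Notation

The population is $U=\{1,\dots,N\}$. The vectors $(X_i,Y_i,Z_i)$, $i\in U$, are i.i.d. under a superpopulation model $\xi$. The covariate $X_i\in[0,1]^d$ has law $\mu$, and $m(x)=\mathrm E_\xi[Y\mid X=x]$.

A design $p$ selects a sample $S$ of fixed size $n$. It depends on the population only through the design variables $Z_i$, so it is non-informative in the sense of Hasler's Condition (C6). We write $I_i$ for the membership indicators, $\pi_i$ and $\pi_{ij}$ for the inclusion probabilities, and $\mathrm E=\mathrm E_\xi\mathrm E_p$. The survey data $D_S$ are the unordered values $(X_i,Y_i)$, $i\in S$.

A design *mimics srswor to order $j$* if, for every population, its inclusion probabilities of orders $1,\dots,j$ equal those of srswor of size $n$.

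The closed Euclidean ball is $B(x,\rho)$, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^d$. The numbers of population and sample units with covariate in a set $B$ are $N(B)$ and $n(B)$. Positive constants $c,C$ do not depend on $n$, $N$ or $k$, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $n$ is sufficiently large.

## 3 $k$-Nearest Neighbors Estimators

Let $B_x$ be the smallest closed ball centered at $x$ with $n(B_x)\ge k$. The estimator of Hasler (2026) is
$$
\widehat m_n(x)=\Big(\sum_{X_i\in B_x}\frac{I_i}{\pi_i}\Big)^{-1}\sum_{X_i\in B_x}\frac{I_i}{\pi_i}Y_i .
$$

Put $h=(k/n)^{1/d}$. For $j\ge0$, fix a grid $\Gamma_j\subset[0,1]^d$ with at most $C2^{jd}n/k$ points, such that every point of the cube is within $2^{-j}h$ of $\Gamma_j$. The *gridded estimator* is
$$
\widetilde m_n(x)=\widehat m_n(x_0),\qquad x_0\text{ a point of }\Gamma_0\text{ nearest to }x.
$$

## 4 Conditions

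Fix an integer $q\ge1$ and positive constants $L,\kappa,\lambda,K,K'$.

- **(A1)** $|Y|\le1$, and $m$ is $L$-Lipschitz.
- **(A2)** $\mu$ has a density on $[0,1]^d$ with values in $[1/\kappa,\kappa]$.
- **(A3)** $\lambda\le n/N\le1/2$, and $\pi_i\ge\lambda$ for all $i$.
- **(A4)** $|\pi_{ij}/(\pi_i\pi_j)-1|\le K/n$ for all $i\ne j$.
- **(A5)** For all $a\in\mathbb R^N$, $\ \big\{\mathrm E_p|\sum_i a_i(I_i-\pi_i)|^{2q}\big\}^{1/(2q)}\le K'\|a\|$.

Let $\mathcal C_q$ be the class of pairs $(\xi,p)$ satisfying these conditions, with (A3)–(A5) holding $\xi$-almost surely. We take $\kappa,K\ge1$ and $K'\ge\max\{(1+K/\lambda)^{1/2},K_q\}$. Here $K_q$ depends only on $q$ and is large enough for srswor and for the designs of Proposition 5.

Conditions (A1), (A3) and (A4) correspond to Hasler's (C1)–(C3), (C5), (C7) and (C8). The restriction $n/N\le1/2$ is used only for lower bounds. Condition (A2) is customary for uniform rates, and Proposition 3 shows what happens without it.

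For $q=1$, Condition (A5) adds nothing. Indeed, (A3) and (A4) bound the variance by
$$
\|a\|^2+\frac Kn\Big(\sum_i|a_i|\Big)^2\le(1+K/\lambda)\|a\|^2.
$$
Thus $\mathcal C_1$ is the class defined by the usual second-order conditions. In general, (A5) involves only inclusion probabilities of order at most $2q$. Negatively associated designs, including srswor, are sub-Gaussian (Popov, 2026, Proposition 3), so they satisfy (A5) for every $q$.

We do not impose Hasler's Conditions (C4) and (C9), which restrict the realized neighborhoods and the information carried by the $k$-NN partition. If the cells of that partition are labeled by their neighbors, the partition determines $S$, because each sampled unit is one of its own neighbors. Condition (C9) then fails even for srswor.

## 5 Uniform Consistency and Rate of Convergence

Define
$$
R_q(n,k)=\sup_{\mathcal C_q}\mathrm E\|\widehat m_n-m\|_\infty,
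\qquad
\Delta=k^{-1/2}(n/k)^{1/(2q)}.
$$
Set $\Psi=1$ if $\Delta\ge1$. If $\Delta<1$, set
$$
\Psi=\begin{cases}\Delta,& d<q,\\ \Delta\log(e/\Delta),& d=q,\\ \Delta^{2q/(q+d)},& d>q.\end{cases}
$$

**Proposition 1.** *Uniformly in $1\le k\le n$,*
$$
R_q(n,k)\asymp\Psi+(k/n)^{1/d}.
$$
*The lower bound is attained with uniform covariates and designs that mimic srswor to order three. If $\Delta\ge1$ or $d<q$, the designs can mimic srswor to order $2q+1$.*

All our lower bounds use the following device. For $|g|\le1$, let $P_g$ be the law under which $X\sim\mu$, $Y\in\{-1,1\}$ and $\mathrm E[Y\mid X]=g(X)$. Proposition 5 in the Appendix applies to certain families $(g_t)$, with $t$ drawn from a probability law $\tau$. For every sufficiently small constant $\theta>0$, it provides a design that mimics srswor and satisfies
$$
\Pr(D_S\in A)\ \ge\ \frac16\Big\{\int P_{\theta g_t}^{\,n}(A)\,d\tau(t)-\frac18\Big\}\tag{1}
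$$
for all measurable $A$, when the population follows $P_0$. The regression function is then zero, but with probability bounded away from zero the sample looks like i.i.d. data with regression function $\theta g_t$.

*Proof of Proposition 1.* The upper bound is Proposition 4 in the Appendix. For the lower bound, take $\mu$ uniform. All designs below have equal weights.

*Step 1: two bounds under srswor.* Take $Y=m(X)=\min(L,d^{-1/2})\|X\|$. The expected number of sample units within distance $(k/4n)^{1/d}$ of the origin is at most $k/4$. With probability at least $1/2$, half of the neighbors of the origin are therefore farther away. Hence $R_q\ge ch$. Under $P_0$, the estimate at a fixed point is an average of $k$ independent signs, so also $R_q\ge ck^{-1/2}$.

Let $\gamma=\frac14\min\{1/2,\,2q/(q+d)\}$, so that $\Psi\le C\Delta^{4\gamma}$. If $k>n^{1-\gamma}$, then $\Delta\le\sqrt n/k\le n^{-1/4}$ and $\Psi\le Cn^{-\gamma}\le Ch$. It remains to prove $R_q\ge c\Psi$ for $k\le n^{1-\gamma}$.

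*Step 2: two families.* Let $r\asymp h$ be the radius of a ball of volume $k/n$. We need a family covered by Proposition 5 such that $B(t,r)\subset[0,1]^d$ and
$$
n\int_{B(t,r)}g_t\,d\mu\ge ck\Psi .\tag{2}
$$

Suppose that $\Delta\ge1$ or $d<q$. Choose $M\asymp n/k$ disjoint balls $B(t,r)$ in $[0,1/2]\times[0,1]^{d-1}$, let $\tau$ be uniform on their centers, and set
$$
g_t(x)=\alpha\,(1-\|x-t\|/r)_+,\qquad \alpha=\min(1,\Delta).\tag{3}
$$
Since $\alpha^2k\le(n/k)^{1/q}\le CM^{1/q}$, Proposition 5(b) applies. Inequality (2) holds because $\alpha=\Psi$.

Otherwise, let $\tau$ be uniform on $[1/4,3/4]^d$ and set $g_t(x)=\psi(x-t)$, with $\psi$ from Lemma 3. That lemma gives (2) and the first hypothesis of Proposition 5(a). The second hypothesis follows from $\int|g_t(x)|^{2q}d\tau(t)\le Cr^d\le Cn^{-\gamma}$.

*Step 3: the error at $t$.* Consider a sample from $P^n_{\theta g_t}$. The balls $B_t$ and $B(t,r)$ are nested, and $n(B_t)=k$ almost surely. Therefore
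$$
k\,\widehat m_n(t)\ge\sum_{i\in S:\,X_i\in B(t,r)}Y_i-|n(B(t,r))-k| .
$$
By (2), the sum has mean at least $c_1k\Psi$, and its variance is at most $k$. The count $n(B(t,r))$ has mean $k$ and variance at most $k$. Chebyshev's inequality gives $\widehat m_n(t)\ge c_1\Psi-6k^{-1/2}$ with probability at least $7/9$.

Apply (1) to $A=\{\|\widehat m_n\|_\infty\ge c_1\Psi-6k^{-1/2}\}$. Since $m=0$ under $P_0$, we obtain $10R_q\ge c_1\Psi-6k^{-1/2}$. Together with $R_q\ge ck^{-1/2}$, this gives $R_q\ge c\Psi$. ∎

**Corollary 1.** *$R_q(n,k)\to0$ if and only if $k/n^{1/(q+1)}\to\infty$ and $k/n\to0$.*

Hasler's mean squared error bounds are optimized by $k=n^{1/2}$ for $d=1$ and by $k\asymp n^{2/(d+2)}$ for $d\ge2$. These choices are all $O(\sqrt n)$, so none of them is uniformly consistent over $\mathcal C_1$. This does not conflict with accuracy at a fixed point. By (4) below, the mean absolute error there is $O\{(\log n/k)^{1/2}+h\}$ throughout $\mathcal C_1$.

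The next result separates the loss due to the design from the loss due to the method.

**Proposition 2.** *Let the infimum range over all estimators based on $D_S$ and on the inclusion probabilities of order at most $2q+1$. Then*
$$
\inf_{\check m}\ \sup_{\mathcal C_q}\ \mathrm E\|\check m-m\|_\infty\asymp n^{-1/(d+2+d/q)} .
$$
*The gridded estimator attains this rate. The lower bound holds already for designs that mimic srswor to order $2q+1$.*

*Proof.* We have $\Delta=n^{-1/2}h^{-(d+d/q)/2}$. Choose $k$ so that $h\asymp n^{-1/(d+2+d/q)}$. Then $\Delta\asymp h$, and Proposition 4 gives the upper bound.

For the lower bound, use the family (3) with this $k$. Since $\alpha\asymp r$, the functions $\theta g_t$ are $L$-Lipschitz for a small constant $\theta$. The inclusion probabilities given to the estimator are the same under srswor and under the design in (1). Let $A=\{\|\check m\|_\infty\ge\theta\alpha/2\}$.

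If $P^n_{\theta g_t}(A)\le1/2$ for some $t$, the risk under the model $P_{\theta g_t}$ and srswor is at least $\theta\alpha/4$. Otherwise, (1) gives $\Pr(D_S\in A)\ge1/16$ under $P_0$, and the risk there is at least $\theta\alpha/32$. ∎

**Corollary 2.** *The optimally tuned $k$-NN regressor satisfies*
$$
\min_kR_q(n,k)\asymp\begin{cases}n^{-1/(d+2+d/q)},&d<q,\\ \{(\log n)^2/n\}^{1/(d+3)},&d=q,\\ n^{-1/(d+1+2d/q)},&d>q.\end{cases}
$$
*It is minimax rate-optimal over $\mathcal C_q$ if and only if $q>d$.*

*Proof.* The term $\Psi$ is nonincreasing in $k$, and $h$ is increasing. Solve $\Psi\asymp h$ using $\Delta=n^{-1/2}h^{-(d+d/q)/2}$, and compare with Proposition 2. ∎

The threshold in Corollary 1 does not depend on $d$. This is due to (A2). Without it, the curse of dimensionality affects consistency itself.

**Proposition 3.** *Let $\ell\ge2$ be an integer and $d\ge\ell(\ell+3)/2$. There is a law $\mu$ on $[0,1]^d$ for which the model $P_0$, with $m\equiv0$, has the following property. If $k\to\infty$ and $k=O(n^{\ell/(\ell+q)})$, there are designs that satisfy (A3)–(A5), mimic srswor to order three, and give*
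$$
\liminf_n\mathrm E\|\widehat m_n-m\|_\infty>0.
$$

Thus, for any $q$, no choice $k=n^\beta$ with $\beta<1$ suffices in all dimensions. Under srswor and the same model, the risk is $O\{(\log n/k)^{1/2}\}$, by Hoeffding's inequality and a union bound over balls. The law $\mu$ below does not have full support. Mixing in the uniform law with weight $N^{-2}$ gives it full support and changes all probabilities by at most $1/N$.

*Proof.* Let $W$ be uniform on the unit ball of $\mathbb R^\ell$, and put
$$
X=\frac{(1,W)(1,W)^\top}{1+\|W\|^2}.
$$
This matrix determines $W$. It lies in the affine space of symmetric matrices of trace one, which has dimension $\ell(\ell+3)/2$ and carries the Frobenius distance.

Let $t=(u,b)$ be uniform on $\mathbb S^{\ell-1}\times[-1/2,1/2]$. Let $x_t$ be the orthogonal projection of $-(-b,u)(-b,u)^\top$ on that affine space. Then
$$
\|X-x_t\|^2=c_t+\frac{2(\langle u,W\rangle-b)^2}{1+\|W\|^2},
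$$
where $c_t$ does not depend on $W$. A similarity places all these points in $[0,1]^d$.

Choose a smooth, compactly supported $\phi:\mathbb R\to[-1,1]$ that equals a positive constant on $[-1,1]$ and has vanishing moments of orders $0,\dots,\ell$. Its Fourier transform satisfies $|\widehat\phi(\rho)|^2\le C|\rho|^{\ell-1}$. For a large constant $C_0$, put
$$
w=C_0n^{-q/(\ell+q)},\qquad g_t(X)=\phi\{(\langle u,W\rangle-b)/w\}.
$$

For $a\in L^2$ supported in the unit ball, let $F(t)=\mathrm E[g_t(X)a(W)]$. Plancherel's identity in $b$, followed by polar coordinates, gives
$$
\|F\|_2^2\le C\int_{\mathbb S^{\ell-1}}\!\int_{\mathbb R}w^2|\widehat\phi(w\rho)|^2|\widehat a(\rho u)|^2\,d\rho\,du\le Cw^{\ell+1}\|a\|_2^2 .
$$
The Cauchy–Schwarz inequality gives $\sup|F|^2\le Cw\|a\|_2^2$. Hence
$$
\|F\|_{2q}^{2q}\le Cw^{\ell+q}\|a\|_2^{2q}\le Cn^{-q}\|a\|_2^{2q}.
$$
Moreover $\int|g_t(x)|^{2q}d\tau(t)\le Cw$, so Proposition 5(a) applies.

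The slab $|\langle u,W\rangle-b|\le w/2$ has probability at least $cw\ge2k/n$. Under $P^n_{\theta g_t}$, it contains at least $k$ sample units with probability tending to one, uniformly in $t$. By the distance formula, all neighbors of $x_t$ then satisfy $|\langle u,W\rangle-b|\le w$. Given the covariates, their responses are independent with mean $\theta\phi(0)$. Thus $\widehat m_n(x_t)\ge\theta\phi(0)/2$ with probability tending to one, and (1) completes the proof. ∎

## 6 Closing Remarks

Second-order inclusion probabilities control the $k$-NN regressor at each point, but give much weaker control of the fitted surface. Part of this loss affects every estimator. The rest is specific to $k$-NN and disappears when the regressor is evaluated only on a grid of mesh $(k/n)^{1/d}$.

Our designs are built to be unfavorable. They show what conditions on inclusion probabilities can guarantee, and do not suggest that standard designs behave this way. They use the design variable $Z=(X,Y)$, but a weak proxy for $Y$ is enough. If the observed response is the sign used by the design, multiplied by an independent sign of fixed mean $\rho>0$, then (1) holds with $\theta\rho$ in place of $\theta$.

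Three questions are not settled here. We have not determined the rates for designs that depend on the covariates alone. For $d\ge q\ge2$, we do not know whether the lower bound of Proposition 1 can always be attained while mimicking srswor to order $2q+1$. Finally, Proposition 3 bounds the threshold without (A2) only from below.

## Appendix: Propositions 4 and 5, and the Shell Profile

**Proposition 4.** *Uniformly over $\mathcal C_q$ and $1\le k\le n$,*
$$
\mathrm E\|\widehat m_n-m\|_\infty\le C(\Psi+h),\qquad \mathrm E\|\widetilde m_n-m\|_\infty\le C(\Delta+h).
$$

*Proof.* Both errors are at most 2, so assume $\Delta<1$. Then $k>n^{1/(q+1)}$. Steps 1 and 2 use only $k\ge\log n$.

*Step 1: the population.* With $\xi$-probability at least $1-1/n$, the following hold.

1. Every ball or spherical shell $B$ satisfies $\frac12N\mu(B)-C\log n\le N(B)\le2N\mu(B)+C\log n$.
2. Every ball $B$ satisfies $|\sum_{X_i\in B}\{Y_i-m(X_i)\}|\le C\{N(B)\log n\}^{1/2}$.
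3. No sphere contains more than $d+1$ of the $X_i$.

The first statement follows from the Vapnik–Chervonenkis inequalities for relative deviations. The second follows from Hoeffding's inequality given the covariates, since balls cut out at most $(N+1)^{d+1}$ subsets. The third holds almost surely by (A2). Fix such a population. The others contribute at most $2/n$ to the risk.

*Step 2: a ball that does not depend on the sample.* Let $B_x^\circ=B(x,\rho(x))$ be the smallest closed ball centered at $x$ with $\sum_{X_i\in B_x^\circ}\pi_i\ge k$. This sum is at most $k+d+1$, so $N(B_x^\circ)\le Ck$. Statement 1, (A2) and $\pi_i\ge\lambda$ give $\rho(x)\le Ch$. Define
$$
T_a(x)=\sum_{X_i\in B_x^\circ}a_i(I_i-\pi_i)
$$
for the three choices $a_i=1$, $a_i=1/\pi_i$ and $a_i=Y_i/\pi_i$. In each case $|a_i|\le1/\lambda$.

The balls $B_x$ and $B_x^\circ$ are nested, and $k\le n(B_x)\le k+d$. Their symmetric difference therefore contains at most $|T_1(x)|+d+1$ sample units. Also,
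$$
\sum_{X_i\in B_x^\circ}\frac{I_i}{\pi_i}\{Y_i-m(x)\}=T_{Y/\pi}(x)-m(x)T_{1/\pi}(x)+\sum_{X_i\in B_x^\circ}\{Y_i-m(x)\}.
$$
The denominator of $\widehat m_n(x)$ is at least $k$. Statement 2 and (A1) now give
$$
|\widehat m_n(x)-m(x)|\le C\Big\{\frac1k\sum_a|T_a(x)|+\Big(\frac{\log n}k\Big)^{1/2}+h\Big\}.\tag{4}
$$
The middle term is at most $\Delta$ if $n/k\ge(\log n)^q$, and at most $Ch$ otherwise.

*Step 3: chaining.* We bound a maximum by the $\ell^{2q}$ norm and apply (A5). This gives
$$
\mathrm E_p\max_{x\in\Gamma_0}|T_a(x)|\le C(n/k)^{1/(2q)}k^{1/2}=Ck\Delta .
$$
With (4) and (A1), this proves the bound for $\widetilde m_n$.

Let $J$ be the largest integer with $2^{-J}\ge\max\{\Delta,\Delta^{2q/(q+d)}\}$. Then $k2^{-J}\ge\sqrt k\ge\log n$. The function $\rho$ is 1-Lipschitz, because $B_x^\circ\subset B(x',\rho(x)+\|x-x'\|)$. Hence
$$
B_x^\circ\triangle B_{x'}^\circ\subset\big\{y:\ \big|\|y-x\|-\rho(x)\big|\le2\|x-x'\|\big\}.
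$$
If $\|x-x'\|\le2^{1-j}h$ with $0\le j\le J$, this shell contains at most $Ck2^{-j}$ population units, by statement 1.

Link each $x$ to a nearest point of $\Gamma_J$, and each point of $\Gamma_j$ to a nearest point of $\Gamma_{j-1}$. Along the first link, $T_a$ changes by at most $Ck2^{-J}$. At level $j$ there are $|\Gamma_j|$ links, and (A5) bounds the $L^{2q}$ norm of each increment by $C(k2^{-j})^{1/2}$. Therefore
$$
\frac1k\,\mathrm E_p\sup_x|T_a(x)|\le C2^{-J}+C\Delta\sum_{j=0}^J2^{j(d-q)/(2q)}\le C\Psi .
$$
Inserting this in (4) completes the proof. ∎

**Proposition 5.** *Let $\lambda\le n/N\le1/2$. Let $\mu$ be any law on $[0,1]^d$, and let $g_t(x)\in[-1,1]$ be jointly measurable, with $t\sim\tau$. Suppose that one of the following holds for a constant $\Lambda$.*

*(a) For all $a\in L^2(\mu)$ and all $x$,*
$$
\Big\|\int g_ta\,d\mu\Big\|_{L^{2q}(\tau)}\le\frac{\Lambda\|a\|_{L^2(\mu)}}{\sqrt n},\qquad\|g_t(x)\|_{L^{2q}(\tau)}\le\frac\Lambda{\sqrt{\log n}} .
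$$

*(b) The law $\tau$ is uniform on $M$ points. The sets $\{g_t\neq0\}$ are pairwise disjoint and avoid a set $H$ with $\mu(H)=1/2$. For some $\alpha\le1$ and all $t$, we have $|g_t|\le\alpha$ and $n\alpha^2\mu(g_t\ne0)\le\Lambda M^{1/q}$.*

*Then, for $0<\theta\le\theta_0(\Lambda,q)$, there is a design based on $Z=(X,Y)$ that satisfies (A3)–(A5) and (1). It mimics srswor to order three in case (a), and to order $2q+1$ in case (b).*

The proof uses two lemmas on random signs. For a random vector $v\in[-1,1]^n$, let $Q_v$ be the law of $s\in\{-1,1\}^n$ obtained by drawing $v$ and then independent signs with means $v_j$. A law is *$j$-wise uniform* if any $j$ coordinates are independent fair signs.

The first lemma inverts a Gaussian covariance map entrywise, a device of Krivine (1979). The second combines duality with hypercontractivity, as do O'Donnell and Zhao (2018).

**Lemma 1.** *Suppose that $\|\langle b,v\rangle\|_{L^{2q}}\le\|b\|/4$ for all $b\in\mathbb R^n$. Then there is a 3-wise uniform law $Q\ge Q_v/4$ under which $\|\langle b,s\rangle\|_{L^{2q}}\le C_q\|b\|$ for all $b$.*

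*Proof.* The matrix $\Sigma=\mathrm E\,vv^\top$ has operator norm at most $1/16$. Put $A_{ij}=\operatorname{arsinh}(e\Sigma_{ij})$. The operator norm is submultiplicative for entrywise products, so the power series gives $\|A\|\le\arcsin(e/16)<1/4$. Thus $I-A+\operatorname{diag}A$ has unit diagonal and eigenvalues in $[1/2,3/2]$.

Let $G$ be a centered Gaussian vector with this covariance, and put $u_j=\sin G_j$. For $i\ne j$,
$$
\mathrm E\,u_iu_j=e^{-1}\sinh(-A_{ij})=-\Sigma_{ij}.
$$
Take $Q=\frac14Q_v+\frac14Q_{-v}+\frac12Q_u$. Its correlations cancel, and its odd moments vanish by symmetry. It is therefore 3-wise uniform.

Given the vector of means, Hoeffding's inequality bounds the centered part of $\langle b,s\rangle$ by $C_q\|b\|$ in $L^{2q}$. The same bound holds for $\langle b,v\rangle$ by assumption. It holds for $\langle b,u\rangle$ by Gaussian concentration, since this is a centered, $\|b\|$-Lipschitz function of $G$. ∎

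**Lemma 2.** *Let $v$ be uniform on vectors $v_1,\dots,v_M\in[-1,1]^n$ with disjoint supports. Suppose that $\|v_t\|^2\le\varepsilon M^{1/q}$ for all $t$, where $\varepsilon=e^{-4q-2}/q$. Then there is a $(2q+1)$-wise uniform law $Q\ge Q_v/6$.*

*Proof.* Norms and densities refer to the uniform law on the discrete cube. A polynomial $R$ of degree at most $2q+1$ satisfies $\|R\|_2\le e^{2q+1}\|R\|_1$ (O'Donnell, 2014, Theorem 9.22). Given such a polynomial $P$, apply the Hahn–Banach theorem to the functional $R\mapsto\mathrm E\,PR$. We obtain a function $F$ with $\max|F|\le e^{2q+1}\|P\|_2$ whose Walsh coefficients agree with those of $P$ up to degree $2q+1$. Taking the $F$ of least $L^2$ norm makes the choice measurable.

Let $e_{t,l}$ be the elementary symmetric polynomial of degree $l$ in the variables $v_t(j)s_j$. These polynomials are orthogonal for $l\ge1$, and $\|e_{t,l}\|_2\le\|v_t\|^l$. The density of $(Q_v+Q_{-v})/2$ is
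$$
f=1+\frac1M\sum_t\ \sum_{l\ge2\text{ even}}e_{t,l}.
$$
With $l$ even throughout, define
$$
P_*=\frac1M\sum_t\sum_{2\le l\le q}e_{t,l},\qquad P_t=\frac1M\sum_{q<l\le2q}e_{t,l}.
$$
Orthogonality gives $\|P_*\|_2^2\le q\varepsilon$ and $\|P_t\|_2^2\le q\varepsilon$. The corresponding functions $F_*$ and $F_t$ are thus bounded by 1. We construct $F_t$ using only the coordinates in the support of $v_t$.

Let $Q$ have density
$$
\frac13\Big\{f+(1-F_*)+\prod_t(1-F_t)\Big\}\ \ge\ \frac f3 .
$$
No $F_t$ has a term of degree at most $q$. Since the supports are disjoint, a product of two or more of them has no term of degree at most $2q+1$. All terms of degrees $1,\dots,2q+1$ in the density therefore cancel, and its constant term is 1. ∎

*Proof of Proposition 5.* *Step 1: a two-phase design.* Draw $2n$ distinct units uniformly at random, in random order, and form the pairs $(i_j,i_j')$, $j=1,\dots,n$. Then draw $s\in\{-1,1\}^n$, and keep $i_j$ if $s_j=1$ and $i_j'$ otherwise.

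Independent fair signs give srswor. Given the first phase, the inclusion of $l$ specified units depends on at most $l$ signs. Hence the design mimics srswor to order $l$ whenever the conditional law of $s$ is $l$-wise uniform. For $l\ge2$, Conditions (A3) and (A4) follow.

Let $\chi=1$ in case (a) and $\chi=2\cdot\mathbf 1_H$ in case (b). For $\theta\le1/2$, define $v_t\in[-1,1]^n$ by
$$
v_t(j)=\theta\big\{Y_{i_j}g_t(X_{i_j})\chi(X_{i_j'})-Y_{i_j'}g_t(X_{i_j'})\chi(X_{i_j})\big\}.
$$
Fix $t$, and suppose that the signs are conditionally independent with means $v_t(j)$. Under $P_0$, the pairs are i.i.d., $\mathrm E\chi(X)=1$ and $\mathrm E\,Yg_t(X)=0$. Averaging over the discarded unit shows that the retained unit has density $1+\theta yg_t(x)$ with respect to $P_0$. The sample then has law exactly $P^n_{\theta g_t}$.

Now let $v=v_t$ with $t\sim\tau$. Let $\mathcal E$ be the event, determined by the first-phase data, that $v$ satisfies the hypothesis of Lemma 1 in case (a), or of Lemma 2 in case (b). On $\mathcal E$, draw $s$ from the law $Q$ of that lemma. Otherwise, use independent fair signs. Since $Q\ge Q_v/6$ on $\mathcal E$, inequality (1) follows once $\Pr(\mathcal E^c)\le1/8$.

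In case (b), Condition (A5) holds because the moments of order $2q$ are those of srswor. In case (a), write
$$
\sum_ia_iI_i=\frac12\sum_j(a_{i_j}+a_{i_j'})+\frac12\sum_js_j(a_{i_j}-a_{i_j'}).
$$
The first term is half of a total under srswor of size $2n$, with mean $\sum_ia_i\pi_i$. The second is controlled by Lemma 1 on $\mathcal E$, and by Khintchine's inequality on $\mathcal E^c$. This proves (A5) with a constant depending only on $q$.

*Step 2: the event $\mathcal E$ in case (a).* Let $p'=2q/(2q-1)\in(1,2]$. Theorem 2 of Guédon et al. (2008), applied to $L^{p'}(\tau)$, implies that i.i.d. random elements $V_1,\dots,V_{2n}$ of $L^{2q}(\tau)$ satisfy
$$
\mathrm E\sup_{\|F\|_{p'}\le1}\sum_{i}\langle V_i,F\rangle^2\le C_q\Big\{n\sup_{\|F\|_{p'}\le1}\mathrm E\langle V_1,F\rangle^2+\log n\ \mathrm E\max_i\|V_i\|_{2q}^2\Big\}.
$$
Take $V_i(t)=g_t(X_i)$ for the first-phase units. By (a) and duality, the right side is at most $2C_q\Lambda^2$. Markov's inequality and duality then give, with probability at least $7/8$,
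$$
\Big\|\sum_ib_iV_i\Big\|_{2q}\le4C_q^{1/2}\Lambda\|b\|\qquad\text{for all }b\in\mathbb R^{2n}.
$$
For small $\theta$, this implies $\mathcal E$.

*Step 3: the event $\mathcal E$ in case (b).* If $v_t(j)\ne0$, one unit of pair $j$ lies in $H$ and the other in $\{g_t\ne0\}$. The vectors $v_t$ thus have disjoint supports.

By Chernoff's bound, with probability at least $7/8$, every set $\{g_t\ne0\}$ contains at most $4n\mu(g_t\ne0)+\log(8M)$ first-phase units. In that case
$$
\|v_t\|^2\le4\theta^2\{4\Lambda M^{1/q}+\log(8M)\},
$$
which is at most $\varepsilon M^{1/q}$ for $\theta\le\theta_0(\Lambda,q)$. ∎

The last lemma constructs the profile used in Proposition 1. It has one shell for each level of the chain in Proposition 4.

**Lemma 3.** *Let $\Delta<1$, and let $B(0,r)$ have volume $k/n$. There is a radial function $\psi:\mathbb R^d\to[-1,1]$, supported in $B(0,3r/2)$, such that*
$$
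n\int_{B(0,r)}\psi\ge ck\Psi,\qquad\|\psi*a\|_{L^{2q}}\le Cn^{-1/2}\|a\|_{L^2}\quad\text{for all }a\in L^2(\mathbb R^d).
$$

*Proof.* Choose a smooth $\phi$, supported in $[-1/2,1/2]$, with $|\phi|\le1/4$ and vanishing moments of orders $0,\dots,d$. We also require $\phi$ to be nonnegative and not identically zero on $[-1/2,0]$. Such a function is obtained by taking a bump on the left, correcting its moments on the right, and multiplying by a small constant.

Let $\delta$ range over the numbers $1,\frac12,\frac14,\dots$ that are at least $\Delta^{2q/(q+d)}$. Set
$$
\psi=\sum_\delta\alpha_\delta\psi_\delta,\qquad
\psi_\delta(x)=\phi\Big(\frac{\|x\|-r}{\delta r}\Big),\qquad
\alpha_\delta=\Delta\,\delta^{-(q+d)/(2q)} .
$$
The $\alpha_\delta$ are at most 1 and form a geometric sequence with ratio at least $\sqrt2$. Their sum is less than 4, so $|\psi|\le1$. Polar coordinates give
$$
\int_{B(0,r)}\psi\ge cr^d\sum_\delta\alpha_\delta\delta=cr^d\Delta\sum_\delta\delta^{(q-d)/(2q)}\ge cr^d\Psi ,
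$$
which is the first claim.

For the second, recall that the Fourier transform of surface measure on the unit sphere has the form $\sum_\pm e^{\pm i\|\omega\|}a_\pm(\|\omega\|)$, with $|a_\pm^{(j)}(\rho)|\le C_j(1+\rho)^{-(d-1)/2-j}$ (Sogge, 1993, Section 1.2). For $d=1$, it is $2\cos\omega$. Put $\nu=r\|\omega\|$ and $z=\delta(1+\nu)$. Then
$$
\widehat\psi_\delta(\omega)=r^d\delta\int\phi(u)\,\Phi(1+\delta u)\,du,\qquad \Phi(\rho)=\sum_\pm e^{\pm i\nu\rho}b_\pm(\rho),
$$
where $b_\pm(\rho)=\rho^{d-1}a_\pm(\nu\rho)$. On $[1/2,3/2]$, the functions $b_\pm$ and their derivatives up to order $d+1$ are $O\{(1+\nu)^{-(d-1)/2}\}$.

If $z\le2$, subtract from $\Phi$ its Taylor polynomial of degree $d$ at 1. This polynomial contributes nothing to the integral, and the remainder gains a factor $Cz^{d+1}$. If $z>2$, then $\delta\nu\ge z/2$, and $d+1$ integrations by parts gain a factor $Cz^{-d-1}$. In both cases,
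$$
|\widehat\psi_\delta(\omega)|\le Cr^d\delta^{(d+1)/2}z^{-(d-1)/2}\min(z,z^{-1})^{d+1}.
$$

Let $\sigma=d/2-d/(2q)$. Since $|\sigma-(d-1)/2|\le d$ and $z\ge\delta r\|\omega\|$,
$$
\alpha_\delta|\widehat\psi_\delta(\omega)|\le C\alpha_\delta\,\delta^{(d+1)/2-\sigma}\,r^{d-\sigma}\,\|\omega\|^{-\sigma}\min(z,z^{-1}).
$$
Here $\alpha_\delta\delta^{(d+1)/2-\sigma}=\Delta$ and $\Delta r^{d-\sigma}\asymp n^{-1/2}$. The sum of $\min(z,z^{-1})$ over dyadic $\delta$ is at most 4. Hence $|\widehat\psi(\omega)|\le Cn^{-1/2}\|\omega\|^{-\sigma}$.

Finally, $1/(2q)=1/2-\sigma/d$. Sobolev's inequality, which reduces to Plancherel's identity when $q=1$, gives
$$
\|\psi*a\|_{L^{2q}}\le C\big\|\,\|\omega\|^\sigma\,\widehat\psi\,\widehat a\,\big\|_{L^2}\le Cn^{-1/2}\|a\|_{L^2}.\qquad∎
$$
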